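# THE COST OF NOT EXPLORING IN SEQUENTIAL SIMULATION OPTIMIZATION WITH CENSORING: WORST-CASE REGRET AT A BIKE RACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bike rack with $B$ docks faces Poisson demand with unknown piecewise constant rates, and customers who are turned away leave no record. Gibbons, Grant, and Szechtman (2023) choose each day's stock by optimizing a simulation of the fitted model, and ask whether deliberate exploration would do better. We show that their algorithm can incur regret of order $B\min\{T,\sqrt{B/\log B}\}$ over $T$ days, whatever its simulation budget. It can also incur linear regret by freezing at an empty rack. The first bound persists if the algorithm is *guarded*, meaning that it and its benchmark always start with at least one bike and one free dock. For the guarded algorithm, with at least $t$ replications after day $t$, we prove a matching upper bound. Its worst-case regret is $\sqrt T+B\min\{T,\sqrt B\}$, up to factors polylogarithmic in $B$, $T$, the number of rate bins and the daily demand.

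## 1 INTRODUCTION

In sequential simulation optimization, an operator fits a simulation model to the available data, acts on the simulated optimum, and refits as more data arrive. When the actions determine what is observed, a poor decision can hide the evidence that would correct it.

Gibbons et al. (2023) study this feedback at one rack of a Bike Sharing System (BSS). Pick-ups go unobserved while the rack is empty, and drop-offs while it is full. Their Algorithm 1 sets the opening stock by Sample Average Approximation (SAA) and never explores. They state that its regret on day $t$ is $O(t^{-1/2})$ as $t\to\infty$. The constant involves the reciprocal of the uncensored time in each part of the day, which can be arbitrarily large. They leave open whether exploration would help.

We determine how far this guarantee can be strengthened to a finite-horizon bound that holds across instances.

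- **The algorithm can be slow.** It can need order $\sqrt{B/\log B}$ days to approach the optimum, losing order $B$ extra customers on each (Theorem 2). Over $\sqrt B$ days, with daily demand $O(B)$, a simple exploring policy has polynomially smaller worst-case regret.
- **It can freeze.** With constant probability it can start every day after the first with an empty rack, and so incur linear regret (Theorem 4).
- **Nothing worse happens.** With at least $t$ replications after day $t$, the days that start neither empty nor full contribute regret at most $\sqrt T+B^{3/2}$, up to logarithmic factors (Theorem 1). No quantitative lower bound on the rates or the uncensored time is needed.

Once the two extreme stock levels are excluded, the worst-case regret is therefore known up to logarithms (Corollary 3). The $\sqrt T$ term dominates only after about $B^3$ days.

The exponent $3/2$ has a simple origin. Poisson fluctuations let a rack that starts with $b$ bikes reveal the value of about $\sqrt b$ further bikes. The algorithm explores by accident, but only in steps of that size.

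Section 2 discusses earlier work and Section 3 sets out the model. Section 4 proves the upper bound, Section 5 gives the examples, and Section 6 concludes.

## 2 RELATED LITERATURE

The rack model and the convexity of its objective are due to Raviv and Kolka (2013). Song and Shanbhag (2019) study simulation optimization with streaming data that do not depend on the decisions. Gibbons et al. (2023) add censoring, and theirs is the closest work to ours. Jiang et al. (2025) study learning to reposition vehicles across a network from censored demand.

Cooper et al. (2006) describe how repeated estimation and optimization can spiral down, and Gibbons et al. (2023) raise the possibility of freezing informally. Theorem 4 is an example of this familiar kind. For the censored newsvendor, Huh et al. (2011) give a consistent Kaplan–Meier policy, and Besbes and Muharremoglu (2013) show that discrete demand calls for active exploration. Besbes et al. (2022) find that myopic ordering loses little in a parametric Bayesian model. Jain et al. (2015) show the value of observing stock-out times, which is also the source of the accidental exploration here.

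More recently, Kumar and Mouchtaki (2026) characterise the worst-case regret of the Kaplan–Meier policy offline, with past stock levels fixed in advance. Han et al. (2026) obtain near-optimal regret for multi-period lost-sales systems by biasing SAA so that it explores.

Our setting differs from these two works in that censoring is two-sided and the algorithm gathers its own data with no exploration device. We know of no earlier matching upper and lower bounds for it. The main technical step is Lemma 3, which controls sums of estimated rates under adaptive censoring. Its proof uses chaining and Maurey's sampling argument (Pisier 1981).

## 3 MODEL

The rack has capacity $B\ge3$ and operates for $T\ge2$ independent days. Each day is the interval $[0,H]$, divided into bins $[h-1,h)$. Attempted drop-offs $X$ and pick-ups $Y$ are independent Poisson processes.

**Assumption A1** (Piecewise constant rates): On bin $h$ the drop-off and pick-up rates are constants $\lambda_h,\mu_h>0$, the same on every day.

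For an interval $I$, let $\Lambda(I)$ and $M(I)$ be the expected numbers of drop-offs and pick-ups in $I$. Put $A(I)=\Lambda(I)+M(I)$ and $A=A([0,H])$. Let $Z_b(s)$ be the stock at time $s$ of a day that starts with $b$ bikes. Pick-ups at level $0$ and drop-offs at level $B$ are lost. Two racks that face the same customers keep their order and never move further apart. Write $f(b)$ for the number of lost customers and $F(b)=\mathbb E f(b)$.

Let $S=X-Y$. For $0\le b<B$, let $\tau_b$ be the first time that the walk $b+S$ leaves $\{0,\dots,B-1\}$, with $\tau_b=\infty$ if it does not leave during the day. Let $U_b$ and $V_b$ be the events that it leaves upwards and downwards. Put
$$u(b)=\mathbb P(U_b),\qquad v(b)=\mathbb P(V_b),\qquad G_b(s)=\mathbb P(\tau_b>s).$$

**Lemma 1** (Marginal Value of a Bike) We have $f(b+1)-f(b)=\mathbb I(U_b)-\mathbb I(V_b)$.

Proof: Before $\tau_b$, the racks started from $b$ and $b+1$ differ by one and lose nobody. At an upward exit only the fuller rack loses a customer, and at a downward exit only the emptier one does. Afterwards they coincide. ■

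Since $u$ is nondecreasing and $v$ is nonincreasing, $F$ is convex and 1-Lipschitz.

The set $\mathcal B$ of allowed levels is $\{0,\dots,B\}$ in the *original* version of the algorithm and $\{1,\dots,B-1\}$ in the *guarded* version.

**Algorithm 1** (Gibbons et al. 2023). Set $b_1=\lfloor B/2\rfloor$. After day $t$:

1. Let $D_h$ be the number of pick-ups served so far in bin $h$. Let the *exposure* $E_h$ be the total time in that bin for which the rack has been non-empty. Set $\hat\mu_h=D_h/E_h$, with $0/0=0$. Define $\hat\lambda_h$ likewise, from served drop-offs and the time not full.
2. Simulate $n_t\ge1$ fresh days at the fitted rates, and evaluate $f(b)$ on each for every $b\in\mathcal B$.
3. Let $b_{t+1}$ be any minimiser of the sample average.

Hats denote quantities in the fitted model. The regret is
$$R_T=\mathbb E\sum_{t=1}^T r(b_t),\qquad r(b)=F(b)-\min_{\mathcal B}F\le B.$$

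We end with notation and standard tools. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put $L=\log(BHT(1+A))$, and write $x\lesssim y$ for $x\le CL^Cy$. "With high probability" (w.h.p.) means with probability at least $1-e^{-KL}$, where $K$ can be made any fixed constant by enlarging the other constants. Union bounds over $e^{CL}$ events preserve this property.

**(F1)** If a counting process has final count $N$ and compensator $a\le AT$, then $|\sqrt N-\sqrt a|\le C\sqrt L$ w.h.p. This follows from a time change and Poisson tail bounds. The same inequality holds for any binomial variable and its mean. In particular, under any policy, w.h.p. for all $h$ and $t\le T$,
$$|\hat\mu_h-\mu_h|\le C\big(\sqrt{\mu_hL/E_h}+L/E_h\big).\tag{1}$$

**(F2)** For adapted $[0,1]$-valued variables, consider their sum and the sum of their conditional means. W.h.p. each is at most twice the other plus $CL$.

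**(F3)** Consider a Poisson process $\Pi$ of customers with intensity $\nu$. We use the following facts (see Last and Penrose 2011).

- *Mecke's formula:* $\mathbb E\sum_{z\in\Pi}g(z,\Pi)=\int\mathbb E\,g(z,\Pi\cup\{z\})\,\nu(dz)$ for $g\ge0$.
- *Harris's inequality:* events preserved by adding pick-ups and removing drop-offs are nonnegatively correlated.
- *The variance identity:* if $\Phi$ is square integrable and $\partial_z\Phi$ is its change on adding the point $z$, then
$$\operatorname{var}\Phi=\int\mathbb E\Big[\big(\mathbb E[\partial_z\Phi\mid\text{points later than }z]\big)^2\Big]\nu(dz).$$

## 4 THEORETICAL ANALYSIS

We first bound the error in the fitted rates. We then relate rates to marginal values, and finally sum the regret. Assumption A1 holds throughout.

### 4.1 Rates Estimation

By Lemma 1, the rates at time $s$ affect the comparison of $b$ with $b+1$ only when $\tau_b>s$. The next lemma shows which stock levels observe those rates.

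**Lemma 2** (Accidental Exploration) Let $0\le b<B$ and $s\le H$.

(i) If $1\le a\le B$ and $b+1\le a+3\sqrt a$, then $\mathbb P(Z_a(s)>0)\ge e^{-9}G_b(s)^2$.

(ii) If $a<B$ and $u(a)\le1/2$, then $\mathbb P(Z_a(s)<B)\ge G_b(s)/2$.

Proof: (i) Put $k=b+1-a$. Since $G_b(s)\le\mathbb P(Z_{a+k}(s)>0)$, we may assume $k\ge1$. Represent the pick-ups as a time change of a unit Poisson process on $[0,\infty)$. Delete a uniformly random $k$-subset of its first $a+k-1$ points.

Suppose that the rack started from $a+k$ is non-empty at $s$. We claim that so is the rack started from $a$ and given the thinned pick-ups. This is clear if the latter sees fewer than $a$ pick-ups by time $s$. Otherwise all $k$ deletions occur by time $s$. Each reduces the gap between the racks by one while the gap is positive, so the gap has closed by $s$.

Given its $a$-th point, the thinned process has the same conditional law as a unit Poisson process. That point has law Gamma$(a+k)$ instead of Gamma$(a)$. The likelihood ratio is thus $x^k(a-1)!/(a+k-1)!$ when the point is at $x$. Its second moment is
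$$\prod_{i=0}^{k-1}\frac{a+k+i}{a+i}\le e^{k^2/a}\le e^9 .$$
The Cauchy–Schwarz inequality gives $G_b(s)^2\le e^9\,\mathbb P(Z_a(s)>0)$.

(ii) Outside $U_a$, either $\tau_a>s$, so that $Z_a(s)<B$, or the rack has already emptied, so that $Z_a(s)=Z_0(s)$. By Harris's inequality,
$$\mathbb P(Z_a(s)<B)\ge(1-u(a))\,\mathbb P(Z_0(s)<B)\ge G_b(s)/2.\qquad■$$

Summing (1) over bins would lose a power of $H$, so we need cancellation between bins. This is not automatic. The exposure in an early bin depends, through the chosen stock levels, on the noise in later bins of previous days.

**Lemma 3** (Cumulative Rates under Adaptive Censoring) Under any non-anticipating policy, w.h.p. the following holds after every day $t\le T$. Let $I$ be a run of consecutive bins, and let $y\ge1$ be an integer with $E_h\ge y$ on $I$. Put $\omega=\sqrt{M(I)/y}+1/y$. Then
$$M(I)-\hat M(I)\lesssim\omega .$$
If also $I\subset[0,s]$ and $G_b(s)\ge1/T$ for some $b$, then
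$$\hat M(I)-M(I)\lesssim\omega+\sqrt{B\,M(I)}/y .$$
The same statements hold for drop-offs.

The proof is in the Appendix. The last term accounts for the upward bias of the ratio estimator.

### 4.2 Marginal Values

**Lemma 4** (Perturbation of Rates) Consider two Poisson models on $[s_0,H]$ that have the same rates after a time $s_1$. Let $(\Lambda,M)$ and $(\Lambda',M')$ be their cumulative rates, counted from $s_0$. Suppose that on $[s_0,s_1]$ we have $\Lambda+M\le A$ and
$$\sqrt{\Lambda'}\le\sqrt\Lambda+\eta,\qquad\sqrt{M'}\ge\sqrt M-\eta,$$
where $\eta\ge1/T$. Then, from any starting level, the exit probabilities satisfy
$$\sqrt{u'}\le\sqrt u+C\eta\sqrt L,\qquad \sqrt{v'}\ge\sqrt v-C\eta\sqrt L.$$

Proof: Define a third model by $\Lambda''=(\sqrt\Lambda+\eta)^2$ and $M''=((\sqrt M-\eta)^+)^2$ up to $s_1$, with the common rates afterwards. Its drop-off intensity has an atom $\eta^2$ at $s_0$. Time changes of common unit Poisson processes give $S'\le S''$ at all times. Hence $u'\le u''$ and $v'\ge v''$.

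For Poisson laws $P,P''$ with intensities $\nu,\nu''$, the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP''})^2$ is at most $\int(\sqrt{d\nu}-\sqrt{d\nu''})^2$. At cumulative rate $x$, our intensity ratios are $1+\eta/\sqrt x$ and $(1-\eta/\sqrt x)^+$. The squared distance is therefore at most
$$\eta^2+2\int_0^A\min\{\eta/\sqrt x,\ \eta^2/x\}\,dx\le C\eta^2L .$$
The square root of any probability changes by at most the Hellinger distance. ■

Let $b^*$ be the smallest minimiser of $F$ on $\mathcal B$. For $1\le b<b^*$ we have $u(b)<v(b)$, and so $u(b)\le1/2$. Define
$$\Delta(b)=\sqrt{v(b)}-\sqrt{u(b)}\in(0,1].$$

**Lemma 5** (Curvature) For $1\le b<b^*$,
$$r(b)\le CB\,\Delta(b)^2+4\Delta(b)\,\mathbb I(b\ge b^*-2).$$

Proof: We first show that, for $1\le a\le B-2$,
$$u(a)(1-u(a))\le CB\,\big(u(a+1)-u(a-1)\big).\tag{2}$$
Let $q(s,x)=\mathbb P(\tau_a>s,\ a+S(s)=x)$. Let $\theta(s)$ be the least level in $\{0,\dots,B\}$ from which the walk, started at time $s$, reaches $B$ during the day without first reaching $-1$. It depends only on the customers after $s$.

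An extra drop-off at $s$ changes $\mathbb I(U_a)$ exactly when $\tau_a>s$ and $a+S(s)=\theta(s)-1$. This event lies in $U_{a+1}\setminus U_a$. An extra pick-up changes it exactly when $\tau_a>s$ and $a+S(s)=\theta(s)$. This event lies in $U_a\setminus U_{a-1}$. The variance identity gives
$$\begin{aligned}u(a)(1-u(a))&=\int_0^H\big[\lambda(s)\,\mathbb E\,q(s,\theta(s)-1)^2+\mu(s)\,\mathbb E\,q(s,\theta(s))^2\big]ds\\&\le\big(u(a+1)-u(a-1)\big)\int_0^H(\lambda(s)+\mu(s))\max_xq(s,x)\,ds .\end{aligned}$$

Over an interval with expected demand $z$, the increment of $S$ takes no value with probability above $C/\sqrt z$. The walk therefore survives each interval of demand $CB^2$ with probability at most $1/2$. Put $z=A([0,s])$ and split $[0,s]$ into two parts of equal demand. Applying the survival bound to the first part and the point bound to the second gives $q(s,x)\le Cz^{-1/2}e^{-cz/B^2}$. Integrating over $z$ proves (2).

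Now put $d=b^*-b$, and write $u,v$ for the values at $b$. Convexity gives $r(b)\le d(v-u)$, which is at most $4\Delta(b)$ if $d\le2$.

If $d\ge3$, sum (2) over $b<a\le b^*-2$. Since $u\le u(a)\le1/2$ and $u(b^*-1)\le v$, we get $du\le CB(v-u)$. Adding $d(v-u)\le B(v-u)$ gives $dv\le CB(v-u)$. Hence
$$r(b)\le CB(v-u)^2/v\le4CB\,\Delta(b)^2.\qquad■$$

### 4.3 Regret Analysis

Call day $j$ *low* if $1\le b_j<b^*$, and call $\lfloor\sqrt{b_j}\rfloor$ its *cell*.

**Lemma 6** (Accuracy of Action Selection) Let $n_t\ge t$. W.h.p. the following holds on every low day $t+1\le T$. If there were $m$ earlier low days, of which $k\ge1$ were in the same cell as day $t+1$, then
$$\Delta(b_{t+1})\lesssim\varepsilon:=k^{-1/2}+\sqrt B/m .$$

Proof: We take all high-probability events simultaneously over levels, days and bins, so we may fix $b=b_{t+1}$. All exit probabilities below are from $b$.

*Simulation error.* The allowed level $b+1$ was not strictly better than $b$ in the simulation. By Lemma 1, at least as many replications left upwards as downwards. By (F1) and $n_t\ge k$,
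$$\sqrt{\hat v}-\sqrt{\hat u}\lesssim\varepsilon.\tag{3}$$

*Input error.* Put $s_0=0$ and $s_i=\sup\{s\le H:G_b(s)\ge2^{-i}\}$. Let $i^*$ be the largest integer with $2^{i^*}\varepsilon\le1/(C_1L)$, for a large constant $C_1$. If $i^*<1$ the lemma is trivial. Otherwise fix $1\le i\le i^*$. Then $2^{-i}\ge1/T$, and both $k4^{-i}$ and $m2^{-i}$ are at least $C_1L$.

Lemma 2(i) applies to the $k$ days in the same cell, and Lemma 2(ii) applies to all $m$ low days. By (F2), there are positive integers $y\ge ck4^{-i}$ and $y'\ge cm2^{-i}$ with the following property. Any bin that meets $[s_{i-1},s_i]$ in length $\ell$ has pick-up exposure at least $y\ell$ and drop-off exposure at least $y'\ell$.

An initial segment $I$ of $[s_{i-1},s_i]$ consists of a run of whole bins and at most two partial bins. Apply Lemma 3 to the run, and apply (1), multiplied by the length, to each partial bin. Since $m\ge k$, there is an $\eta$ with $\varepsilon\le\eta\lesssim2^i\varepsilon$ such that, for all these $I$,
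$$M(I)-\hat M(I)\le\eta\sqrt{M(I)}+\eta^2,\qquad\hat\Lambda(I)-\Lambda(I)\le\eta\sqrt{\Lambda(I)}+\eta^2 .$$
The inequalities required by Lemma 4 thus hold on $[s_{i-1},s_i]$ with $2\eta$ in place of $\eta$, the fitted rates being the primed ones.

*Case $u+v\le1/2$.* Here $s_1=H$, so Lemma 4 and (3) give $\Delta(b)\lesssim\varepsilon$.

*Case $u+v>1/2$.* Let model $i$ use the true rates up to $s_i$ and the fitted rates afterwards. Model $0$ is the fitted model. Models $i-1$ and $i$ coincide if $s_{i-1}=H$. Otherwise the walk survives to $s_{i-1}$ with probability $2^{1-i}$ in both. Apply Lemma 4 from its position at that time. In passing from model $i-1$ to model $i$, the value of $v-u$ increases by $\lesssim2^{1-i}\cdot2^i\varepsilon$.

Passing from model $i^*$ to the true model changes $v-u$ by at most $2^{1-i^*}\lesssim\varepsilon$. Since $i^*\le CL$, (3) gives $v-u\lesssim\varepsilon$. Finally, $\Delta(b)\le\sqrt2\,(v-u)$ in this case. ■

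**Theorem 1** (Regret Upper Bound) Suppose Assumption A1 holds and $n_t\ge t$. Both versions of Algorithm 1 satisfy
$$\mathbb E\sum_{t=1}^Tr(b_t)\,\mathbb I(0<b_t<B)\le CL^C\Big(\sqrt T+B\min\{T,\sqrt B\}\Big).$$
For the guarded version, the left-hand side is $R_T$.

Proof: The bound $BT$ is trivial, so it suffices to prove the bound $\sqrt T+B^{3/2}$. The failure event of Lemma 6 contributes at most $1$.

There are at most $\sqrt B$ cells, and the first low day in each costs at most $B$. On the other low days we use Lemmas 5 and 6 and $\Delta\le1$. Each value of $k$ occurs at most once per cell, and each value of $m$ at most once overall. The second term of Lemma 5 involves at most two cells. The total is therefore
$$\lesssim B\sqrt B\sum_{k\le T}\frac1k+B\sum_{m\le T}\min\Big\{1,\frac B{m^2}\Big\}+\sum_{k\le T}\frac1{\sqrt k}+\sum_{m\le T}\frac{\sqrt B}m\ \lesssim\ B^{3/2}+\sqrt T .$$
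Days on which $b_t<B$ exceeds the largest minimiser are handled by exchanging bikes with free docks, and pick-ups with drop-offs. ■

## 5 WORST-CASE EXAMPLES

The main example is a commuter rack, with steady pick-ups followed by a rush of drop-offs.

**Theorem 2** (Slow Ascent) Let $B$ be sufficiently large and $12\le H\le c\sqrt{B/\log B}$. There is an instance satisfying A1, with $H$ bins and $A\le11B$, on which
$$R_T\ge cB\min\{T,H\}\quad\text{for all }T.$$
This holds for both versions of Algorithm 1, any budgets $n_t$, and any tie-breaking rule.

Proof: Put $\beta=2B/H$, so that $\beta$ is at least a large constant times $\sqrt{B\log B}$. Set
$$\mu_1=B/2-\beta,\qquad\mu_2=\dots=\mu_{H-1}=\beta,\qquad\lambda_H=8B,$$
and let all other rates be $B^{-3}$. The expected number of pick-ups before bin $H$ is at least $2B$, so $v(b)\ge3/4$ for all $b<B$. Hence $r(b)\ge B/10$ for $b\le3B/4$.

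Put $t_0=\lfloor H/100\rfloor$. It suffices to show that, with probability at least $1/2$, we have $b_t\le3B/4$ for all $t\le t_0+1$. We may assume $t_0\ge1$.

*Good events.* With probability $1-o(1)$ as $B\to\infty$, the rates $B^{-3}$ produce no customer in the first $t_0$ days, so their estimates are zero. With probability $1-o(1)$, (F1) also holds in every bin over these days, with $L$ replaced by $C\log B$.

Measure time in the first $H-1$ bins by the expected number of pick-ups. On day $t$ the rack empties at the $b_t$-th point $\Gamma_{b_t}$ of a fresh unit Poisson process. Given the past and $B/4\le b_t\le3B/4$, each of the following fails with probability at most $C/\sqrt B$.

(a) We have $|\Gamma_{b_t}-b_t|\le\beta/2$, and bin $H$ brings at least $B$ drop-offs.

(b) If the rack empties at distance $x$ into one of the bins $2,\dots,H-1$, it serves at most $4x$ pick-ups in that bin.

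Claim (a) follows from Chernoff bounds. Suppose that (b) fails with $i$ pick-ups served in the bin. Then $\Gamma_{b_t-i+1}$ lies within $i/4$ after the start of such a bin, and $\Gamma_{b_t}-\Gamma_{b_t-i+1}<i/4$. These two events are independent. The second has probability at most $Ce^{-ci}$. For $i\le b_t/2$, the first has probability at most $Ci(1/\beta+1/\sqrt B)$, because the Gamma density is unimodal with maximum at most $C/\sqrt B$. Summing over $i$ proves the bound for (b).

As long as (a) holds, the rack empties and then serves $B$ drop-offs each day, so (F1) gives $\hat\lambda_H\ge4B$. Let $N_t=\sum_{h<H}\hat\mu_h$ after day $t$. Given these events and $B/4\le N_t\le3B/4$, the following also fails with probability at most $C/\sqrt B$.

(c) We have $|b_{t+1}-N_t|\le\beta$.

Indeed, with probability at least $1-1/B$, a replication has $p$ pick-ups with $|p-N_t|\le\beta$, followed by at least $B$ drop-offs. Its increment $f(b+1)-f(b)$ is then $-1$ for $b<p$ and $+1$ for $b\ge p$. By Markov's inequality, more than half of the replications are of this kind with probability at least $1-2/B$. That implies (c).

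Since $t_0/\sqrt B\to0$, with probability at least $1/2$ none of these events fails while its conditions hold.

*Induction.* Let $w_t$ be the right end of the last bin before bin $H$ that has positive exposure after day $t$. Put $w_0=B/2$, the right end of bin 2. By (a), $w_1\ge w_0$, so $w_t$ is nondecreasing. We claim that
$$|b_j-w_{j-1}|\le5\beta\qquad\text{for }j\le t_0+1.\tag{4}$$
This holds for $j=1$. Suppose that it holds for $j\le t$, where $t\le t_0$, and that these $b_j$ lie in $[B/4,3B/4]$. By (a), the rack empties within $6\beta$ of $w_{j-1}$ on day $j$. Hence $w_j\le w_{j-1}+6\beta$.

Consider a bin other than the first that ends at $w_t-i\beta$, where $i\ge1$. Necessarily $i\le6t$. The bin was fully exposed on each day $j\le t$ with $6(t-j+2)\le i$. It was also fully exposed at least once, since a later bin has been reached. Its exposure is thus at least $\max\{1,\lfloor i/6\rfloor-1\}\ge i/18$. The first bin has exposure at least $1$. By (1), the total error in the bins before the last exposed one is at most
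$$C\sqrt{B\log B}+C\sum_{i\le H}\sqrt{\beta\log B/i}\le C\sqrt{B\log B}\le\beta .$$

Every day that reached the last exposed bin emptied in it, so by (b) its estimate lies in $[0,4\beta]$. Later bins have estimate zero. Therefore $|N_t-w_t|\le4\beta$.

We have $B/2\le w_t\le B/2+6\beta t$ and $\beta t\le B/50$, so every number within $5\beta$ of $w_t$ lies in $[B/4,3B/4]$. Thus (c) applies. It gives (4) for $j=t+1$, and also $b_{t+1}\in[B/4,3B/4]$. ■

**Corollary 3** (Worst-Case Regret) Let $n_t\ge t$. Over instances satisfying A1 with $H\le B$ and $A\le11B$, the supremum of $R_T$ for the guarded algorithm is
$$\sqrt T+B\min\{T,\sqrt B\},$$
up to factors polylogarithmic in $BT$. The same holds if the limits on $H$ and $A$ are raised to any fixed power of $BT$.

Proof: Given Theorems 1 and 2, it remains to prove the lower bound $c\sqrt T$, which also covers bounded $B$. We use the standard two-point argument.

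Take $H=2$, $\mu_1=x$ and $\lambda_2=8B$, with the other rates negligibly small. In the limit where they vanish,
$$v(1)-u(1)=1-e^{-x}\big(1+p_0+x(1+p_1)\big),$$
where $p_i=\mathbb P(\text{Poisson}(8B)\ge B-1+i)\ge0.99$. This function has a root $x_0\in(1.5,2)$, and its derivative is at least $0.1$ on $[1,3]$.

Consider $x=x_0\pm1/(4\sqrt T)$. Every allowed $b\le1$ has $r(b)\ge c/\sqrt T$ in one instance, and every $b\ge2$ does in the other. The Kullback–Leibler divergence between the two laws of $T$ uncensored days is at most $1/4$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$ on each day. ■

The term $B^{3/2}$ is a cost of not exploring. Take $A\le11B$ and $T=\lceil\sqrt B\rceil$. Try about $B^{1/4}$ evenly spaced allowed levels for one day each, and then keep the level that served the most customers.

The number served has mean $A-F(b)$. One extra customer changes it by at most $2$, so its variance is at most $4A$ by (F3). The largest error among the trials thus has mean $O(B^{5/8})$, and the grid contains a level with $r(b)=O(B^{3/4})$. The total regret is $O(B^{5/4})$, whereas Algorithm 1 can incur order $B^{3/2}/\sqrt{\log B}$.

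The last example shows that Theorem 1 cannot be extended to days that start at an extreme level.

**Theorem 4** (Freezing) For all $B\ge3$ and $T\ge2$, there is an instance satisfying A1, with $H=2$ and $A\le C(B+\log T)$, on which the original algorithm has $R_T\ge T/25$ for any budgets $n_t$.

Proof: Take $\mu_1=1$, $\lambda_2=C(B+\log T)$ with $C$ large, and $\lambda_1=\mu_2=1/(200T)$. Then $r(0)\ge2v(0)-1\ge1/4$. With probability $1/e$, bin 1 of day 1 has no pick-up. Condition on this, and consider three possible failures.

- The two small rates produce a customer within $T$ days. This has probability at most $0.01$.
- For some $k$, the first $k$ served drop-offs in bin 2 need total exposure above $10k/\lambda_2$. This has probability at most $0.1$, by the maximal inequality for sample means.
- Some real day, or the first replication on some day with $\hat\lambda_2\ge\lambda_2/10$, has fewer than $B$ drop-offs in bin 2. This has probability at most $0.01$.

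Suppose that none occurs. The rack fills every day, so $\hat\lambda_2\ge\lambda_2/10$ throughout. While no pick-up has been served, the fitted pick-up rates are zero and the sample average is strictly increasing in $b$. The next day then starts empty and again serves no pick-up. So $b_t=0$ for $2\le t\le T$, and $R_T\ge(0.88/e)(T-1)/4\ge T/25$. ■

## 6 CONCLUSIONS

Under Assumption A1 and a linear simulation budget, reserving one bike and one dock turns the asymptotic guarantee of Gibbons et al. (2023) into a finite-horizon guarantee against the best level that respects the reservation. The bound depends on the rates and the bins only through logarithms. The remaining cost of not exploring is $B^{3/2}$ in the worst case, up to logarithms, and no simulation budget removes it.

We have not optimized the logarithmic factors. Theorem 2 uses the algorithm's convention that an unobserved rate is zero, so it would be useful to know how much an optimistic convention recovers. Networks of racks also remain open.

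## A APPENDIX

**Proof of Lemma 3.** By symmetry we treat pick-ups. Sums over $j$ run over the days $j\le t$, and $\int_h$ denotes integration over bin $h$.

*Step 1: Shadow racks.* On day $j$, run a shadow rack that starts empty and faces the same customers as the real one. Generate the pick-ups from two independent Poisson processes of rate $\mu$, using $P_j$ while the shadow is non-empty and $P_j'$ while it is empty. The switching is predictable, so the demand has the correct law. The shadow is a function of $(X_j,P_j)$ alone and does not depend on the policy.

Let $e_j(s)$ indicate that the shadow is non-empty just before $s$. Let $\sigma_j$ be the time at which the two racks meet, or $H$ if they do not. The real rack is non-empty just before $s$ exactly when $e_j(s)=1$ or $s\le\sigma_j$. Thus $E_h=E_h^0+E_h^1$, where
$$E^0_h=\sum_j\int_he_j(s)\,ds,\qquad E_h^1=\sum_ja_h(j,\sigma_j),\qquad a_h(j,\sigma)=\int_h(1-e_j(s))\,\mathbb I(s\le\sigma)\,ds .$$
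Split $D_h=D_h^0+D_h^1$ accordingly, and put $N_h^i=D_h^i-\mu_hE_h^i$.

The count $K(s)=\#\{j:\sigma_j>s\}$ is nonincreasing, and $E_h\ge K(h)$. Group its values into the classes $\{0\},[1,2),[2,4),\dots$. At most $CL$ bins have their two ends in different classes, and (1) handles these bins. The rest of $I$ splits into at most $CL$ runs. On each run $E_h\ge\lceil k/2\rceil$, where $k$ is the value of $K$ at its left end.

We treat each run separately and increase $y$ if necessary. We may therefore assume that the set $J$ of days with $\sigma_j>\inf I$ has size $k\le2y$. Only these days contribute to $E_h^1$ and $D_h^1$ on $I$.

Fix $t,I,y$, with a union bound over these choices understood. Put $\phi(x)=1/\max\{x,y\}$, so that
$$|\phi(x)-\phi(x')|\le|x-x'|\,\phi(x)\phi(x').\tag{5}$$
When $E_h\ge y$ on $I$, the quantity to be bounded is $\sum_{h\in I}\phi(E_h)(N_h^0+N_h^1)$.

*Step 2: Weights that depend only on the shadows.* Let $\mathcal F_h$ be generated by all $(X_j,P_j)$ up to time $h$. For bounded $\mathcal F_h$-measurable weights $\psi_h$, define
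$$W(\psi)=\sum_{h\in I}\Big\{\psi_h(N^0_h+N_h^1)-\mathbb E[\psi_hN_h^0\mid\mathcal F_{h-1}]\Big\}$$
and the random seminorm
$$\|\psi\|^2=\sum_{h\in I}\Big\{(\psi_hN_h^0)^2+\mathbb E[(\psi_hN_h^0)^2\mid\mathcal F_{h-1}]+\psi_h^2(D_h^1+\mu_hE_h^1)\Big\}.$$

Reveal all the $(X_j,P_j)$ bin by bin, then the policy's random seeds, and then $P_1',P_2',\dots$ in chronological order. In this filtration $W(\psi)$ is the final value of a martingale. Its optional and predictable quadratic variations sum to at most $2\|\psi\|^2$.

For such a martingale, $\exp\{\theta W-\theta^2([W]+\langle W\rangle)/2\}$ is a supermartingale for every real $\theta$ (Barlow et al. 1986; Bercu and Touati 2008). For both discrete increments and Poisson integrals, this follows from $e^{z-z^2/2}\le1+z+z^2/2$. Hence, for $x,p>0$,
$$\mathbb P\big(|W(\psi)|>2x\sqrt p,\ \|\psi\|\le x\big)\le2e^{-p}.\tag{6}$$

Let $\psi_h^0=\phi(E_h^0)$. We claim that w.h.p. $\|\psi^0\|\lesssim\omega$ whenever $k\le2y$.

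Given $\mathcal F_{h-1}$, the variable $N_h^0$ is a compensated unit Poisson process evaluated at $\mu_hE_h^0$. Doob's inequality on the exposure ranges $[0,y],[y,2y],[2y,4y],\dots$ gives
$$\mathbb E[(\psi^0_hN_h^0)^2\mid\mathcal F_{h-1}]\le C\mu_h/y.$$
By (F1), w.h.p. each $(\psi_h^0N_h^0)^2\lesssim\omega^2$. Truncating at this level and applying (F2) gives $\sum_h(\psi_h^0N_h^0)^2\lesssim\omega^2$. Finally, $\sum_h\mu_hE_h^1\le2yM(I)$, and so $\sum_hD_h^1\lesssim yM(I)+1$ by (F1). Since $\psi_h^0\le1/y$, the claim follows.

*Step 3: Chaining.* Use a time grid of mesh $\delta=1/(T(1+A))$. A *sketch* of size $m$ consists of an integer $0\le k\le T$ and a list of $m$ pairs $(j_i,\rho_i)$ of days and grid times. It defines the weights
$$\psi_h=\phi(\tilde E_h),\qquad\tilde E_h=E_h^0+\frac km\sum_{i=1}^ma_h(j_i,\rho_i).$$
There are at most $e^{CmL}$ sketches of size at most $m$. We compute $W$, $\|\cdot\|$ and conditional expectations for fixed sketches, and substitute random sketches only afterwards.

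The *full* sketch has $m=k=|J|$. It lists $(j,\tilde\sigma_j)$ for $j\in J$, where $\tilde\sigma_j$ is $\sigma_j$ rounded down to the grid. Call its weights $\psi^*$, with $\psi^*=\psi^0$ if $J$ is empty. By (5), $|\psi_h^*-\phi(E_h)|\le2\delta/y$. Also $\sum_h|N_h^0+N_h^1|\lesssim1+AT$ w.h.p. So replacing $\phi(E_h)$ by $\psi_h^*$ costs $\lesssim1/y$.

Draw $m$ entries of the full sketch uniformly with replacement. For every value of the shadow paths, the resulting error in $\tilde E_h$ has mean square at most $k^2/m\le4y^2/m$. By (5), $\psi_h-\psi_h^*$ has mean square at most $4(\psi_h^0)^2/m$. This holds identically in the shadow paths, so it passes through the conditional expectations in $\|\cdot\|$. Some sketch $\psi^{(m)}$ of size $m$ therefore satisfies
$$\|\psi^{(m)}-\psi^*\|\le2\|\psi^0\|/\sqrt m .$$

Consider the chain $0,\psi^{(1)},\psi^{(2)},\psi^{(4)},\dots,\psi^*$, using the powers of two below $k$. It has at most $CL$ links. The first link is a sketch of size $1$, with norm at most $\|\psi^0\|$. Each later link is, for some $m$, a difference of two sketches of size at most $2m$, with norm $\lesssim\omega/\sqrt m$.

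Apply (6) with $p=CmL$, and take a union bound over all $m\le T$ and all such sketches and pairs. W.h.p. every link has $|W|\lesssim\omega$. Since $W$ is linear, $|W(\psi^*)|\lesssim\omega$.

*Step 4: Bias.* It remains to bound the terms $\gamma_h=\mathbb E[\psi_h^*N_h^0\mid\mathcal F_{h-1}]$. Put $\tilde\sigma_j=0$ for $j\notin J$. For the full sketch, held fixed,
$$\tilde E_h=\sum_j\int_h\max\{e_j(s),\mathbb I(s\le\tilde\sigma_j)\}\,ds .$$
Let $Q_{j,h}$ be the time that shadow $j$ spends at level $0$ or $1$ in bin $h$, and let $Q_h=\sum_jQ_{j,h}$. Note that $E_h^0+Q_h\ge t$.

Adding a point $s$ of bin $h$ to $P_j$ leaves $e_j(s)$ unchanged and afterwards lowers the shadow by at most one. It thus lowers $\tilde E_h$ by an amount in $[0,Q_{j,h}]$. By (5), it raises $\psi_h^*$ by an amount in $[0,Q_{j,h}\psi_h^0/y]$. Mecke's formula gives
$$0\le\gamma_h\le\frac{\mu_h}y\,\mathbb E\big[\psi_h^0\min\{E_h^0,Q_h\}\mid\mathcal F_{h-1}\big]\le\frac{2\mu_h}{yt}\,\mathbb E[Q_h\mid\mathcal F_{h-1}].$$
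The inequality $\gamma_h\ge0$ proves the first assertion of the lemma.

For the second assertion, let $\kappa$ be the supremum of
$$\mathbb E\int_{I'}\mu(s)\,\mathbb I(Z(s)\le1)\,ds\tag{7}$$
over subintervals $I'\subset I$ and over the level of a rack $Z$ at the start of $I'$.

Fix $j$. The variables $\xi_h=\mu_h\mathbb E[Q_{j,h}\mid\mathcal F_{h-1}]$, for $h\in I$, satisfy $\mathbb E[\sum_{h'\ge h}\xi_{h'}\mid\mathcal F_{h-1}]\le\kappa$. Expanding the power and conditioning successively, as in Khas'minskii's lemma, gives $\mathbb E(\sum_h\xi_h)^p\le p!\,\kappa^p$ for all integers $p\ge1$. Hence w.h.p. $\sum_h\xi_h\lesssim\kappa$ for every $j$, and so $\sum_h\gamma_h\lesssim\kappa/y$.

*Step 5: Time near the boundary.* We finish by showing that $\kappa\lesssim\sqrt{B\,M(I)}$. By hypothesis, $S$ has range less than $B$ on $I$ with probability at least $1/T$.

Cut $I'$ into consecutive windows on each of which the range of $S$ reaches $B$ with probability $1/2$, or at most $1/2$ for the last window. By independence there are at most $1+\log_2T$ windows. Within a window, start a new piece whenever the range over the current piece reaches $B$. By the strong Markov property, the expected number of pieces is at most $2$.

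At most $B$ pick-ups are lost in a piece. Indeed, once the rack is empty it loses no drop-off in that piece, so each lost pick-up marks a new minimum of $S$ since that time. The expected number $\ell$ of pick-ups lost in $I'$ is therefore at most $CBL$.

Let $\pi(s)$ be the probability that the next customer in $I'$ after $s$ is a pick-up, or that there is none. Then $\pi'=(\lambda+\mu)\pi-\mu$, and $\pi=1$ at the right end of $I'$. Dividing by $\pi$ and integrating gives $\int_{I'}\mu/\pi\le A(I)$.

A pick-up that arrives at level $0$ or $1$ leaves the rack empty. If the next customer is also a pick-up, that customer is lost. So
$$\int_{I'}\mu(s)\,\pi(s)\,\mathbb P(Z(s)\le1)\,ds\le\ell+1 .$$
By the Cauchy–Schwarz inequality, the square of (7) is at most $(\ell+1)A(I)$. Thus $\kappa^2\lesssim B\,A(I)$.

The increment of $S$ over $I$ is at most $B$ with probability at least $1/T$. By (F1), this forces $\sqrt{\Lambda(I)}\le\sqrt{M(I)}+\sqrt B+C\sqrt L$, so $A(I)\lesssim M(I)+B$. If $M(I)\ge B$, we obtain $\kappa^2\lesssim B\,M(I)$. Otherwise $\kappa\le M(I)\le\sqrt{B\,M(I)}$. ■
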